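# On the Optimal Memory of Output-Feedback Controllers for Convex Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory output-feedback control needs for *convex* systems. These are discrete-time systems with finitely many inputs and outputs, whose output cells are bounded convex sets, and whose transitions between any two cells under a given input form a convex relation. Bounded piecewise affine systems with convex cells and observed modes are examples. Neither stability nor observability is assumed.

Let $D$ bound the cell diameters, and suppose that an $\omega$-regular specification can be enforced under additional disturbances of size $\varepsilon\le D$. We prove three results.

(I) In dimension $n\ge2$, the specification can be enforced on the nominal system with $O((D/\varepsilon)^{(n-1)/(n+1)})$ bits of memory, where the constant depends on $n$, the alphabets and the specification. One finite abstraction serves all specifications. A family of hybrid systems shows that this order is optimal for every $n\geq 2$.

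(II) Uniformly in the dimension, the optimal order is $D/\varepsilon$, and $l$-complete abstractions attain it.

(III) For polyhedral convex systems, we can compute a nominal controller or refute the perturbed problem in polynomial time, also in the dimension, when $D/\varepsilon$ and the number of parity priorities are fixed. This extends to state feedback if the number of inputs is fixed as well.

## 1 Introduction

Abstraction-based controller design (ABCD) replaces a continuous plant by a finite-state system and solves a game on the latter [15, 18]. When the plant is observed through finitely many output symbols, the abstract state must summarize the history of inputs and outputs. The size of this summary determines both the size of the game and the memory of the controller. We ask how large it has to be.

Consider, for example, $n$ tanks coupled by linear flows, with a few on/off valves and a few level switches. The levels compatible with an observed history form a convex set, the controller's *knowledge*. Typically there are infinitely many such sets, so a finite controller must forget something. Suppose the specification could still be enforced if every level were disturbed by $\varepsilon$ in each step. This margin should allow the controller to forget. How many bits must it keep, and how does their number grow with $n$ and $1/\varepsilon$?

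Majumdar, Ozay and Schmuck [12] developed ABCD for finite input and output sets, together with a knowledge-based abstraction algorithm, KAM. Their completeness statement presupposes that an adequate finite abstraction exists, and they give no bound on its size. They point out that, for affine plants with polyhedral data, their operations preserve convexity. They also compare KAM with $l$-complete abstractions [13, 16], which remember the last $l$ symbols. These two observations are our starting point.

Other work on output feedback establishes soundness of grid-based abstractions [10, 17] or studies finite-memory observers for linear systems [6]. For state feedback, Liu [11] proved that grids are complete up to an arbitrarily small disturbance; see also [1] for perturbed semantics. On a domain of diameter $D$, such a grid has order $(D/\varepsilon)^n$ cells. Combining it with the subset construction for imperfect information [3, 14] therefore gives order $(D/\varepsilon)^n$ *bits*. The lower bounds on abstraction size in [4] concern the reproduction of autonomous state trajectories, which is a different requirement.

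For convex systems (Def. 3.1) whose cells have diameter at most $D$, we obtain the following.

**(I)** In dimension $n\ge2$ and for fixed alphabets, there is an abstraction with
$$O\big((D/\varepsilon)^{\frac{n-1}{n+1}}\big)$$
bits that contains the external behavior of the plant and is contained in that of its $\varepsilon$-perturbation (Thm. 4.4). The bound is optimal for arbitrary finite-state controllers, however they are designed, already with $2n$ inputs, $2n+5$ outputs and a two-state specification (Thm. 5.1). Thus the exponent is $1/3$ in the plane, $1/2$ in three dimensions, and below $1$ in every dimension.

**(II)** In any normed space, the $l$-complete abstraction of a convex system errs by a disturbance of at most $D/l$ (Thm. 4.1). Hence $O(D/\varepsilon)$ bits suffice for fixed alphabets regardless of the dimension. This too is optimal (Prop. 5.2).

**(III)** For polyhedral convex systems, synthesis up to the margin $\varepsilon$ takes polynomial time when $D/\varepsilon$ and the number of priorities are fixed (Thm. 4.7). For state feedback we also fix the number of inputs. The running time is exponential in $D/\varepsilon$ for output feedback and doubly exponential for state feedback.

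The exponent in (I) comes from balancing two costs. Rounding a convex set to precision $\delta$ takes order $(D/\delta)^{(n-1)/2}$ bits by Bronshtein's theorem [2]. Rounding after every step would require $\delta\approx\varepsilon$. We instead wait for $T$ steps and store the intervening symbols. We show that a rounding error of relative size $T\varepsilon/D$ can then be spread over the waiting period, even if the dynamics are expanding and nondeterministic. The total cost $T+(D/(T\varepsilon))^{(n-1)/2}$ is smallest at $T\approx(D/\varepsilon)^{(n-1)/(n+1)}$.

The proof of (II) averages over shifted windows, a device familiar from approximation schemes such as [7]. The state-feedback part of (III) uses progress measures [9].

## 2 Preliminaries

**Notation.** We write $[a;b]$ for the integers from $a$ to $b$, and $\mathbb B$ for the closed unit ball of the norm in use. Sums and differences of sets are Minkowski sums and differences. Logarithms have base 2.

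**Systems.** Following [12], a *system* $S=(X,X_0,U,F,Y,H)$ has states $X$, initial states $X_0$, finite sets of inputs $U$ and outputs $Y$, an output map $H:X\to Y$, and a transition map with $\emptyset\ne F(x,u)\subseteq X$ for all $x,u$. We call $X_y:=H^{-1}(y)$ a *cell* and set $\Lambda:=\max\{2,|U||Y|\}$.

**Trace Semantics.** A *path* is a sequence $x_0u_0x_1u_1\ldots$ with $x_0\in X_0$ and $x_{k+1}\in F(x_k,u_k)$. Replacing each $x_k$ by $H(x_k)$ gives its *external sequence*. The set of all external sequences is $\operatorname{Ext}(S)$.

A *word with $k$ steps* is a string $w=y_0u_0\ldots u_{k-1}y_k$. It is *feasible* if there are $x_s\in X_{y_s}$ with $x_{s+1}\in F(x_s,u_s)$ for $s<k$. Here $x_0$ need not be initial. There are at most $\Lambda^{k+1}$ words with $k$ steps.

**Control Strategies.** An *output-feedback strategy* maps words to inputs. A *state-feedback strategy* maps path prefixes to inputs. A *finite-state controller* is an output-feedback strategy of the form
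$$m_0=\iota(y_0),\qquad u_k=o(m_k),\qquad m_{k+1}=\delta(m_k,y_{k+1}),$$
where $m_k$ ranges over a finite set. Its *memory* is the logarithm of the size of this set.

**Control Problem.** A specification $\psi$ is given by a deterministic parity automaton with state set $Q$ and priorities in $[0;d]$, $d\geq1$. The automaton reads $y_0$ and then the pairs $(u_k,y_{k+1})$. It accepts if the least priority seen infinitely often is even.

We write $\mathcal W(S,\psi)$ for the set of output-feedback strategies under which all external sequences of $S$ satisfy $\psi$. The corresponding set of state-feedback strategies is $\mathcal W^\dagger(S,\psi)$. We use that parity games with $N$ positions are positionally determined and can be solved in time $N^{O(d)}$ [5, 9].

## 3 Tight Abstractions of Convex Systems

We first define the systems under study and the accuracy required of their abstractions.

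### 3.1 Convex Systems

**Definition 3.1.** A system whose states lie in a real normed space $V$ is *convex with diameter $D>0$* if

- (C1) every cell is convex and has diameter at most $D$,
- (C2) every relation $R_{y,u,y'}:=\{(x,x')\in X_y\times X_{y'}\mid x'\in F(x,u)\}$ is convex, and
- (C3) $X_0$ is a nonempty union of cells.

Its *dimension* is $\dim V$. Its *perturbation* $S_\varepsilon$ is obtained by replacing $F$ with $F_\varepsilon(x,u):=(F(x,u)+\varepsilon\mathbb B)\cap X$.

**Example 3.2.** Let finitely many bounded convex cells partition $X$. For $x\in X_y$, let
$$F(x,u)=(A_{y,u}x+b_{y,u}+W_{y,u})\cap X\neq\emptyset,$$
with arbitrary matrices $A_{y,u}$ and convex sets $W_{y,u}$. Then (C1) and (C2) hold. Departure from a safe polytope can be modeled by adding bounded absorbing cells around it.

The systems $\Sigma_1$ and $\Sigma_2$ of [12, Sec. 5] are convex as well, since $(y,u,y')$ determines how their states wrap around.

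Disturbances that the final controller must tolerate belong in $F$. The parameter $\varepsilon$ is the additional margin spent on abstraction.

### 3.2 Tight Abstractions

A system is *observation-deterministic* if distinct initial states have distinct outputs, and so do distinct successors of any one state under any one input.

**Definition 3.3.** An *$\varepsilon$-tight abstraction* of $S$ is an observation-deterministic system $\widehat S$ with finite state set $\widehat X$ and the same alphabets, such that
$$\operatorname{Ext}(S)\subseteq\operatorname{Ext}(\widehat S)\subseteq\operatorname{Ext}(S_\varepsilon).$$

This is the analogue, for external sequences, of the approximate completeness of [11]. Every history of $S$ determines one state of $\widehat S$. Under this map, $\widehat S$ is a sound abstraction of the external trace system in the sense of [12, Sec. 3.2].

**Proposition 3.4.** *Let $\widehat S$ be $\varepsilon$-tight. Solving the parity game on $\widehat X\times Q$ either yields a controller in $\mathcal W(S,\psi)$ with at most $|\widehat X||Q|$ states, or proves $\mathcal W(S_\varepsilon,\psi)=\emptyset$.*

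*Proof.* The history determines the game position. A positional strategy that wins from all initial positions is therefore a finite-state controller for $\widehat S$. By the first inclusion it wins on $S$. By the second inclusion, any member of $\mathcal W(S_\varepsilon,\psi)$ wins the game from all initial positions. ∎

### 3.3 Blending Runs

Let $S$ be convex. An *$\varepsilon$-run along* $w=y_0u_0y_1\ldots$ is a sequence of states $x_s\in X_{y_s}$ for which there are $z_s$, $s\ge1$, with
$$(x_{s-1},z_s)\in R_{y_{s-1},u_{s-1},y_s},\qquad \|x_s-z_s\|\le\varepsilon .$$
It follows the transitions of $S_\varepsilon$. A $0$-run is called *exact*.

For finite $w$, let $\operatorname{Post}^\varepsilon_w(K)$ be the set of endpoints of $\varepsilon$-runs along $w$ that start in $K$, and let $\operatorname{Post}_w:=\operatorname{Post}^0_w$. By (C1) and (C2), the exact runs along a word form a convex set. Slowly varying convex combinations of them are almost exact.

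**Lemma 3.5.** *Let $a,b$ be exact runs along the same word. Let $\theta_s\in[0,1]$ satisfy $|\theta_s-\theta_{s-1}|\le\varepsilon/D$. Then $x_s:=(1-\theta_s)a_s+\theta_sb_s$ is an $\varepsilon$-run along this word.*

*Proof.* By (C1), $x_s\in X_{y_s}$. By (C2), $z_s:=(1-\theta_{s-1})a_s+\theta_{s-1}b_s$ is an admissible successor of $x_{s-1}$. Finally, $x_s-z_s=(\theta_s-\theta_{s-1})(b_s-a_s)$ has norm at most $\varepsilon$. ∎

## 4 Computing Abstractions

Throughout this section, $S$ is convex with diameter $D$. We first analyze the classical abstraction that stores a window of symbols. We then give an abstraction with optimal memory in fixed dimension, and finally turn to running times.

### 4.1 $l$-Complete Abstractions

Fix $l\ge1$. The states of $\widehat S^l$ are the feasible words with fewer than $l$ steps. The initial states are the symbols in $H(X_0)$, and the output of a state is its last symbol. The $u$-successors of $v$ are the feasible words $vuy$, with the oldest step deleted if they have $l$ steps.

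Thus $\operatorname{Ext}(\widehat S^l)$ consists of the sequences that start in $H(X_0)$ and whose $l$-step subwords are all feasible. Up to conventions on indexing and initialization, this is the construction of [13, 16].

**Theorem 4.1.** *For a convex system in any normed space, $\widehat S^l$ is a $(D/l)$-tight abstraction with at most $2\Lambda^l$ states.*

The proof rests on a gluing lemma. We state it for trees of inputs, as it will also be needed for state feedback.

**Lemma 4.2.** *Let $\mathcal V\subseteq U^*$ be prefix-closed and let $\Theta:\mathcal V\to Y$. Suppose that for every $v\in\mathcal V$ there is a map*
$$\xi^v:\{vv'\in\mathcal V\mid |v'|\le l\}\to X$$
*with $H\circ\xi^v=\Theta$ on its domain and $\xi^v(gu)\in F(\xi^v(g),u)$ whenever both sides are defined. Then there is $x:\mathcal V\to X$ with $H\circ x=\Theta$ and $x(gu)\in F_{D/l}(x(g),u)$ for all $gu\in\mathcal V$.*

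*Proof.* Let $g^{-j}$ be $g$ with its last $j$ letters removed, or the empty string if $|g|\le j$. Define
$$x(g):=\frac1l\sum_{j=0}^{l-1}\xi^{g^{-j}}(g),\qquad z(gu):=\frac1l\sum_{j=0}^{l-1}\xi^{g^{-j}}(gu).$$
By (C1), $H(x(g))=\Theta(g)$. By (C2), $z(gu)\in F(x(g),u)$. Since $(gu)^{-(j+1)}=g^{-j}$, all but two terms cancel in
$$x(gu)-z(gu)=\frac1l\Big(\xi^{gu}(gu)-\xi^{g^{-(l-1)}}(gu)\Big).$$
Both remaining points lie in $X_{\Theta(gu)}$, so the norm is at most $D/l$. ∎

*Proof of Thm. 4.1.* Observation determinism, the state count and $\operatorname{Ext}(S)\subseteq\operatorname{Ext}(\widehat S^l)$ follow from the definition.

Given $y_0u_0y_1\ldots\in\operatorname{Ext}(\widehat S^l)$, apply Lem. 4.2 to the prefixes of $u_0u_1\ldots$, with $\Theta(u_0\ldots u_{k-1}):=y_k$. The resulting states follow the transitions of $S_{D/l}$. The first of them is initial by (C3). ∎

**Remark 4.3.** The constant is exact. Take one input, an initial cell $[0,D]$ and an absorbing cell $\{3D\}$. Let $x$ move to $x+D/l$ if this is at most $D$, and to $3D$ otherwise. Then $\widehat S^l$ can stay in the first cell forever, whereas $S_\varepsilon$ cannot if $\varepsilon<D/l$.

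Convexity is also needed. A cell consisting of two distant points can store a bit for an arbitrarily long time, which no fixed window detects.

### 4.2 Knowledge Abstraction with Delayed Rounding

In fixed dimension, a window is wasteful. It is better to keep a much shorter window together with a coarse description of the knowledge at its start.

**Theorem 4.4.** *For every $n\ge2$ there is a constant $c_n$ such that every $n$-dimensional convex system with diameter $D$ has, for each $0<\varepsilon\le D$, an $\varepsilon$-tight abstraction with*
$$\log|\widehat X|\le c_n\,(D/\varepsilon)^{\frac{n-1}{n+1}}\log\Lambda .$$
*Hence, if $\mathcal W(S_\varepsilon,\psi)\ne\emptyset$, then $\mathcal W(S,\psi)$ contains a controller whose memory exceeds this bound by at most $\log|Q|$.*

The constant does not depend on the norm or on the dynamics. The theorem bounds the size of the abstraction; we make no claim about the time needed to construct it.

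The main step is the next proposition. Rounding knowledge at the start of a block of steps is dangerous, because the dynamics may amplify the error. We round in the *middle* of the block, and measure precision relative to the set of all possible midpoints. Let $b_n$ be the constant of Lem. A.1 in the appendix.

**Proposition 4.5.** *Let $S$ have dimension $n\geq2$, let $w=y_0u_0\ldots y_{2T}$ with $T\geq1$, and let $\varepsilon>0$. There is a family $\mathcal K_w$ of convex subsets of $X_{y_{2T}}$ with*
$$\log|\mathcal K_w|\le b_n\big(1+D/(\varepsilon T)\big)^{(n-1)/2}$$
*such that every convex $K\subseteq X_{y_0}$ has a set $\operatorname{Round}^\varepsilon_w(K)\in\mathcal K_w$ satisfying*
$$\operatorname{Post}_w(K)\subseteq\operatorname{Round}^\varepsilon_w(K)\subseteq\operatorname{Post}^\varepsilon_w(K).\tag{1}$$

*Proof.* Let $P$ be the convex set of exact runs along $w$. If $P$ is empty, take $\mathcal K_w=\{\emptyset\}$. Otherwise put
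$$G:=\{p_T\mid p\in P\},\qquad \eta:=\varepsilon T/D .$$

▶ *The family.* Lem. A.1 provides a family $\mathcal C$ of convex subsets of $G$, of the stated size, such that every convex $M\subseteq G$ has a $C\in\mathcal C$ with
$$M\subseteq C\subseteq M+\eta(G-G).\tag{2}$$
Let $\mathcal K_w$ consist of the convex sets $K_C:=\{p_{2T}\mid p\in P,\ p_T\in C\}$ for $C\in\mathcal C$.

Given $K$, choose $C$ as in (2) for $M:=\{p_T\mid p\in P,\ p_0\in K\}$, and set $\operatorname{Round}^\varepsilon_w(K):=K_C$. The first inclusion in (1) follows from $M\subseteq C$.

▶ *The second inclusion.* Let $p\in P$ with $p_T\in C$. By (2) there are $a,b,c\in P$ with $a_0\in K$ and
$$p_T=a_T+\eta(b_T-c_T).$$
With $\theta:=\eta/(1+\eta)$, this reads
$$(1-\theta)a_T+\theta b_T=(1-\theta)p_T+\theta c_T.\tag{3}$$
Define
$$x_s:=\begin{cases}\big(1-\theta\frac sT\big)a_s+\theta\frac sT\,b_s,& s\in[0;T],\\[1mm] \big(1-\theta\frac{2T-s}T\big)p_s+\theta\frac{2T-s}T\,c_s,& s\in[T;2T].\end{cases}$$
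By (3), the two formulas agree at $s=T$. The weights change by $\theta/T\le\varepsilon/D$ per step, so Lem. 3.5 applies to both halves. Thus $x$ is an $\varepsilon$-run from $a_0\in K$ to $p_{2T}$. ∎

**Construction.** Put
$$\varepsilon':=\varepsilon/3,\qquad \rho:=D/\varepsilon',\qquad T:=\big\lceil\rho^{(n-1)/(n+1)}\big\rceil .$$
A state of $\widehat S$ is a pair $(K,v)$. The convex set $K$ is the rounded knowledge at the start of the current block, and $v$ is the word observed since then. The output is the last symbol of $v$. We keep the states reachable by the following rules.

1. The initial states are $(X_y,y)$ for $y\in H(X_0)$.
2. The state $(K,v)$ has a $u$-successor with output $y$ exactly when $\operatorname{Post}_{vuy}(K)\ne\emptyset$.
3. This successor is $(K,vuy)$ if $vuy$ has fewer than $2T$ steps. Otherwise it is $(\operatorname{Round}^{\varepsilon'}_{vuy}(K),y)$.

*Proof of Thm. 4.4.* The system $\widehat S$ is observation-deterministic. By rule 2 and (1), every reachable state has $\operatorname{Post}_v(K)\neq\emptyset$. It therefore has a successor under each input.

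▶ *Behavior.* Suppose a history $\nu$ starting with $y_0$ leads to $(K,v)$. Let $\nu'$ be its prefix consisting of the completed blocks. Induction over the blocks, using (1), gives
$$\operatorname{Post}_{\nu'}(X_{y_0})\subseteq K\subseteq\operatorname{Post}^{\varepsilon'}_{\nu'}(X_{y_0}).$$
By the first inclusion, rule 2 never excludes a history of $S$. Hence $\operatorname{Ext}(S)\subseteq\operatorname{Ext}(\widehat S)$.

By the second inclusion and $\operatorname{Post}_v(K)\ne\emptyset$, every history of $\widehat S$ has an $\varepsilon'$-run. By Lem. A.2, every sequence in $\operatorname{Ext}(\widehat S)$ then has an infinite $3\varepsilon'$-run. This run starts in $X_0$ by (C3). Hence $\operatorname{Ext}(\widehat S)\subseteq\operatorname{Ext}(S_\varepsilon)$.

▶ *Size.* There are at most $2\Lambda^{2T}$ choices for $v$. The set $K$ is either a cell or a member of $\mathcal K_w$ for one of at most $\Lambda^{2T+1}$ words $w$. Therefore
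$$\log|\widehat X|\le O(T\log\Lambda)+b_n(1+\rho/T)^{(n-1)/2}.$$
Since $\rho\geq1$, we have $T\le2\rho^{(n-1)/(n+1)}$ and $1+\rho/T\le2\rho^{2/(n+1)}$. This proves the bound. The claim on controllers follows from Prop. 3.4. ∎

**Remark 4.6.** Hidden modes can be handled at the cost of one more exponential. Suppose $S$ becomes convex once its cells are split into finitely many pieces. Apply Thm. 4.1 or Thm. 4.4 with the pieces as outputs, restore the original outputs, and determinize by the subset construction. The inclusions of Def. 3.3 are preserved. With Thm. 4.1, the resulting size depends on the number of pieces but not on the dimension.

### 4.3 Synthesis in High Dimension

Call a convex system *polyhedral* if its cells and relations $R_{y,u,y'}$ are given by finitely many strict or weak linear inequalities with rational coefficients. Existentially quantified auxiliary variables are allowed. Let $|S|$ be the length of this description. The dimension is part of the input.

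**Theorem 4.7.** *Let $S$ be polyhedral and convex with given diameter $D$, and let $l:=\lceil D/\varepsilon\rceil$.*

*(a) In time $(|Q|\Lambda^l)^{O(d)}\operatorname{poly}(|S|)$, one can either compute a finite-state controller in $\mathcal W(S,\psi)$ or establish that $\mathcal W(S_\varepsilon,\psi)=\emptyset$.*

*(b) Let $\Gamma:=\Lambda^{(l+1)|U|^l}$. In time $(|Q|\Gamma)^{O(d)}\operatorname{poly}(|S|)$, one can either compute a strategy in $\mathcal W^\dagger(S,\psi)$ or establish that $\mathcal W^\dagger(S_\varepsilon,\psi)=\emptyset$. The strategy stores only the state of the specification automaton. It selects each input by solving at most $(|U|+1)\Gamma$ linear feasibility problems.*

*Proof.* For (a), feasibility of a word with at most $l$ steps is a linear feasibility problem of size $\operatorname{poly}(|S|,l)$. Build $\widehat S^l$ and apply Thm. 4.1 and Prop. 3.4.

For (b), a *tree* is a map $t:U^{\le l}\to Y$. There are at most $\Gamma$ trees. A tree is *realizable from $x$* if there is $\xi:U^{\le l}\to X$ with root value $x$ such that $H\circ\xi=t$ and $\xi(gu)\in F(\xi(g),u)$ whenever $|g|<l$. Realizability from a given state, or from some state, is a linear feasibility problem.

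▶ *A finite game.* The positions are pairs $(t,q)$ of a realizable tree and an automaton state, and carry the priority of $q$. The controller chooses $u$. The environment then chooses a realizable $t'$ with
$$t'(g)=t(ug)\quad\text{for all }|g|<l.$$
Such a $t'$ exists because $F$ has nonempty values. The automaton reads $u$ and the root label of $t'$. A position is initial if the root label of $t$ lies in $H(X_0)$ and $q$ is the automaton state after reading that label. We solve this game.

▶ *The environment wins from some initial position.* Its strategy assigns a tree $t_v$ to every $v\in U^*$. Let $\Theta(v)$ be the root label of $t_v$. Induction on $|g|$ gives $t_v(g)=\Theta(vg)$ for $|g|\le l$.

Lem. 4.2 thus yields $x:U^*\to X$ with outputs $\Theta$ that follows the transitions of $S_\varepsilon$. Its root value is initial by (C3). Every branch of $\Theta$ violates $\psi$. By answering the input history $v$ with the state $x(v)$, the environment defeats every state-feedback strategy on $S_\varepsilon$.

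▶ *The controller wins from all initial positions.* The game reveals $l$ steps of the environment's choices in advance, so we must remove this advantage.

Fix a positional strategy that wins from every winning position. For a winning position $\pi$ and odd $j\le d$, consider the finite plays from $\pi$ that follow the strategy and see only priorities at least $j$. Let $\mu_j(\pi)$ be the largest number of occurrences of priority $j$ on such a play, or $0$ if there is no such play. It is at most the number of positions, as otherwise the strategy would allow a losing cycle. It can be computed in polynomial time.

Order the vectors $\mu=(\mu_1,\mu_3,\ldots)$ lexicographically. Write $\mu\trianglerighteq_c\mu'$ if the restriction of $\mu$ to indices at most $c$ is at least that of $\mu'$, and is strictly larger when $c$ is odd. By definition of $\mu$, every move $\pi\to\pi'$ under the strategy satisfies $\mu(\pi)\trianglerighteq_c\mu(\pi')$, where $c$ is the priority of $\pi$.

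Call $(x,q)$ *good* if $(t,q)$ is winning for every $t$ realizable from $x$. In that case, let $J(x,q)$ be the maximum of $\mu(t,q)$ over these trees. All initial pairs are good.

▷ *Claim.* Let $(x,q)$ be good, and let $c$ be the priority of $q$. There is an input $u$ with the following property. For every $t'$ realizable from a state in $F(x,u)$, the position $(t',q')$ is winning and $J(x,q)\trianglerighteq_c\mu(t',q')$. Here $q'$ is the automaton state after reading $u$ and the root label of $t'$.

Suppose not, and choose a violating tree $t'_u$ for each $u$. Truncate these trees to depth $l-1$ and attach them below a root labeled $H(x)$. The resulting tree $t$ is realizable from $x$, so $(t,q)$ is winning and $\mu(t,q)\le J(x,q)$. If the positional strategy plays $u$ at $(t,q)$, then $t'_u$ is a legal reply. Hence $t'_u$ is not violating, a contradiction.

▷ *The strategy.* Play an input as in the claim. It is found by testing each tree for realizability from $x$ and from each set $F(x,u)$. Every successor pair $(x',q')$ is then good, and $J(x,q)\trianglerighteq_cJ(x',q')$.

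Suppose the least priority seen infinitely often were an odd number $c$. Then the restriction of $J$ to indices at most $c$ would eventually never increase, and would decrease infinitely often. This is impossible, so $\psi$ holds. ∎

## 5 Hybrid System Examples and Lower Bounds

We now give two families of convex systems which show that the orders in Thm. 4.4 and Thm. 4.1 cannot be improved. The plants depend on $\varepsilon$, but their alphabets and specifications do not.

In both families a state is a pair $(y,x)$ of an observed location and a hidden continuous state. We place the locations' domains in one vector space by translation, at mutual distance at least $2$. A perturbation of size $\varepsilon<1$ then cannot change the location. We use $D=2$; other diameters follow by scaling.

**Theorem 5.1.** *For every $n\ge2$ there is $c'_n>0$ with the following property. For all sufficiently small $\varepsilon>0$, there are a convex system $S$ in Euclidean $\mathbb R^n$ with $D=2$, $|U|=2n$ and $|Y|=2n+5$, and a specification $\psi$ with $|Q|=2$, such that*

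*(i) $\mathcal W(S_\varepsilon,\psi)\ne\emptyset$, and*

*(ii) every finite-state controller in $\mathcal W(S,\psi)$ has memory at least $c'_n\,\varepsilon^{-(n-1)/(n+1)}$.*

*Each relation $R_{y,u,y'}$ of $S$ is contained in the graph of an affine map.*

By Prop. 3.4, the bound in (ii), less one bit, also applies to every $\varepsilon$-tight abstraction of $S$.

The plant makes the controller probe a hidden point of the unit ball in many directions. Each probe excludes one of two opposite caps. Afterwards the environment selects a direction and asks for a cap that is safe to exclude.

**Parameters.** Let $\kappa:=5\sqrt n$ and $0<r\le1/10$. Let $\mathcal O$ consist of the $2(n-1)$ rotations by $\pm r/\kappa$ in the planes spanned by $e_1$ and $e_i$, $i\in[2;n]$. If $\Phi$ is the product of the rotations applied so far, with the latest on the left, we call $p:=\Phi^\top e_1$ the *probe*.

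Lem. A.3 gives a constant $A\ge6\kappa^2$, depending only on $n$, and a *tour* of $T$ rotations with $T+1\le Ar^{-(n-1)}$. Every unit vector is within angle $2r$ of one of the tour's probes $p_1,\ldots,p_T$. We choose
$$r:=(A\varepsilon)^{1/(n+1)},\qquad\lambda:=1-2\varepsilon,$$
with $\varepsilon$ small enough that $r\le1/10$. Then
$$(T+1)\varepsilon\le r^2,\qquad 6\kappa^2\varepsilon/r\le r^n\le r^2.\tag{4}$$
For $j\in[2;8]$ we also have
$$\cos jr-\cos(j+1)r=2\sin\big((j+\tfrac12)r\big)\sin\tfrac r2\ge\tfrac4{\pi^2}(j+\tfrac12)r^2\ge r^2.\tag{5}$$

**The System.** The inputs are $U:=\mathcal O\cup\{+1,-1\}$. The locations are

- the *write* locations $\mathsf{start}$, $\mathsf w_{+1}$ and $\mathsf w_{-1}$,
- the *read* locations $\mathsf{read}_O$ for $O\in\mathcal O\cup\{I\}$, and
- $\mathsf{ask}$, $\mathsf{ok}$ and $\mathsf{bad}$.

Every location has domain $\mathbb B$. All states in $\mathsf{start}$ are initial. Writing $x_1$ for the first coordinate of $x$, the transitions are as follows.

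| Location | Input | Successors of $x$ |
|---|---|---|
| write | $O\in\mathcal O$ | $(\mathsf w_\sigma,Ox)$ for each $\sigma=\pm1$ with $\sigma(Ox)_1\le\cos9r$ |
| write | $\pm1$ | $(\mathsf{read}_I,x)$ |
| read | any | $(\mathsf{read}_O,\lambda Ox)$ for each $O\in\mathcal O\cup\{I\}$, and $(\mathsf{ask},\lambda x)$ |
| $\mathsf{ask}$ | $\sigma=\pm1$ | $(\mathsf{ok},x)$ if $\sigma x_1\le\cos3r$, otherwise $(\mathsf{bad},x)$ |
| $\mathsf{ask}$ | $O\in\mathcal O$ | $(\mathsf{bad},x)$ |
| $\mathsf{ok}$, $\mathsf{bad}$ | any | the same state |

Successors always exist, since $\cos9r>0$. Each nonempty relation is the graph of an affine map restricted to a ball, or to its intersection with a half-space. So $S$ is convex.

The specification $\psi$ requires that a read location or $\mathsf{ok}$ occurs infinitely often.

*Proof of Thm. 5.1.* The history determines $\Phi$. Put $\xi:=\Phi^\top x$, so that $x_1=\langle p,\xi\rangle$. In $S$, the vector $\xi$ is unchanged by steps from write locations and is multiplied by $\lambda$ by steps from read locations. In $S_\varepsilon$, each step adds an error of norm at most $\varepsilon$, and $\|\xi\|\le1$ throughout.

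▶ *(i) A robust strategy.* Perform the tour and record the reported signs $\sigma_1,\ldots,\sigma_T$. Then enter the read phase. At that moment, (4) and (5) give
$$\sigma_t\langle p_t,\xi\rangle\le\cos9r+(T+1)\varepsilon\le\cos8r\qquad\text{for all }t\in[1;T].\tag{6}$$
Since $\cos8r\ge1/2$, we have $\lambda\cos8r+\varepsilon\le\cos8r$. The bound $\cos 8r$ in (6) therefore persists for the whole read phase, including the step to $\mathsf{ask}$.

At $\mathsf{ask}$, choose $t$ with $\angle(p,p_t)\le2r$ and answer $\sigma_t$. Suppose this led to $\mathsf{bad}$, that is, $\sigma_t\langle p,\xi\rangle>\cos3r$. Then $\|\xi\|>\cos3r$ and $\angle(\sigma_tp,\xi)<3r$. Hence
$$\sigma_t\langle p_t,\xi\rangle>\cos3r\cos5r>\cos8r,$$
contradicting (6). So the play either stays in the read phase or reaches $\mathsf{ok}$.

▶ *(ii) Memory.* Fix a finite-state controller in $\mathcal W(S,\psi)$. Choose a maximal set of unit vectors $v_1,\ldots,v_N$ whose lines have pairwise angles greater than $18r$. The caps of radius $18r$ around the points $\pm v_i$ cover the sphere. Hence $N\ge a_nr^{-(n-1)}$ for a constant $a_n>0$.

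▷ *Writing a sign vector.* Fix $s\in\{\pm1\}^N$. For any probe $p$, at most one index $i$ has $|\langle p,v_i\rangle|>\cos9r$. So there is a sign $\sigma$ with
$$\sigma\langle p,s_iv_i\rangle\le\cos9r\qquad\text{for all }i.$$
Let the environment report such a sign after every rotation in the write phase. The resulting history is generated from each of the initial states $s_1v_1,\ldots,s_Nv_N$. As the controller satisfies $\psi$, it eventually enters the read phase. Let $m(s)$ be its state and $\Phi(s)$ the product of the rotations at that moment.

Fix an $(r/2)$-net of the orthogonal group in operator norm. By the volume bound it can be chosen with at most $(1+4/r)^{n^2}$ elements. Let $\widetilde\Phi(s)$ be a net point nearest to $\Phi(s)$. We show that $m(s)$ and $\widetilde\Phi(s)$ determine $s$.

▷ *Reading coordinate $i$.* Choose $\tau=\pm1$ with $\angle(\widetilde\Phi(s)^\top e_1,\tau v_i)\le\pi/2$. By Lem. A.3, some $k\le2\kappa^2/r$ rotations bring the probe of $\widetilde\Phi(s)$ within angle $r$ of $\tau v_i$. Both $\tau$ and these rotations can be chosen from $\widetilde\Phi(s)$ and $i$ alone.

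Let the environment apply these rotations and then move to $\mathsf{ask}$. The true probe $p$ is within Euclidean distance $r/2$, and hence within angle $r$, of the approximate one. So $\angle(p,\tau v_i)\le2r$. By (4),
$$\lambda^{k+1}\ge1-2\varepsilon(k+1)\ge1-6\kappa^2\varepsilon/r\ge1-r^2 .$$
For the path starting at $s_iv_i$, the state at $\mathsf{ask}$ therefore satisfies, by (5),
$$\tau s_i\,x_1=\lambda^{k+1}\langle p,\tau v_i\rangle\ge(1-r^2)\cos2r>\cos3r .$$
The only input that avoids $\mathsf{bad}$ is thus $-\tau s_i$. The controller's input depends only on $m(s)$ and the subsequent outputs, which depend only on $\widetilde\Phi(s)$ and $i$. So $s_i$ is determined.

▷ *Counting.* The map $s\mapsto(m(s),\widetilde\Phi(s))$ is injective. The memory is therefore at least
$$a_nr^{-(n-1)}-n^2\log(1+4/r).$$
Substituting $r=(A\varepsilon)^{1/(n+1)}$ proves (ii) for small $\varepsilon$. ∎

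When the dimension may grow with $1/\varepsilon$, a shift register already matches Thm. 4.1.

**Proposition 5.2.** *Let $0<\varepsilon\le1/2$ and $N:=\lfloor1/(2\varepsilon)\rfloor$. There are a convex system in $(\mathbb R^N,\|\cdot\|_\infty)$ with $D=2$, $|U|=2$ and $|Y|=4$, and a two-state safety specification $\psi$, such that $\mathcal W(S_\varepsilon,\psi)\ne\emptyset$ and every finite-state controller in $\mathcal W(S,\psi)$ has memory at least $N$.*

*Proof.* Take an initial location with domain $\{0\}$, locations $\pm1$ with domain $[-1,1]^N$, and an absorbing point $\mathsf{bad}$, which $\psi$ forbids. Let $U=\{\pm1\}$.

From any other state, input $u$ leads to $\mathsf{bad}$ if $ux_N<-1/2$. Otherwise the environment picks $\sigma=\pm1$, and the successor is $(\sigma,(\sigma,x_1,\ldots,x_{N-1}))$. This system is convex.

In $S_\varepsilon$, the last coordinate at time $k$ is within $N\varepsilon\le1/2$ of $y_{k-N+1}$ if $k\ge N$, and of $0$ otherwise. Playing $u_k=y_{k-N+1}$ for $k\geq N$ is therefore safe.

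In $S$, these inputs are forced. Fix all outputs after time $N$ to be $+1$. Then the controller's state at time $N$ determines $u_N,\ldots,u_{2N-1}$, and hence $y_1,\ldots,y_N$. So there are at least $2^N$ controller states. ∎

## References

[1] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *LICS*, 2001.

[2] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17(3), 1976.

[3] K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *Logical Methods in Computer Science*, 3(3), 2007.

[4] G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

[5] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.

[6] D. Fan and D. C. Tarraf. Output observability of systems over finite alphabets with linear internal dynamics. arXiv:1607.03193, 2016.

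[7] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

[8] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[9] M. Jurdziński. Small progress measures for solving parity games. In *STACS*, 2000.

[10] M. Khaled, K. Zhang, and M. Zamani. A framework for output-feedback symbolic control. arXiv:2011.14848, 2020.

[11] J. Liu. Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. In *HSCC*, 2017. See also arXiv:1803.01387.

[12] R. Majumdar, N. Ozay, and A.-K. Schmuck. On abstraction-based controller design with output feedback. In *HSCC*, 2020. arXiv:2002.02687.

[13] T. Moor and J. Raisch. Supervisory control of hybrid systems within a behavioural framework. *Systems & Control Letters*, 38(3), 1999.

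[14] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2), 1984.

[15] G. Reissig, A. Weber, and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Transactions on Automatic Control*, 62(4), 2017.

[16] A.-K. Schmuck, P. Tabuada, and J. Raisch. Comparing asynchronous $l$-complete approximations and quotient based abstractions. arXiv:1503.07139, 2015.

[17] A.-K. Schmuck and M. Zareian. Abstraction-based output-feedback control with state-based specifications. arXiv:2104.10974, 2021.

[18] P. Tabuada. *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

## A Additional Proofs

The first lemma combines two classical results.

- *Bronshtein's theorem* [2]. For $n\ge2$ and $0<\delta\le1$, the nonempty compact convex subsets of the Euclidean unit ball in $\mathbb R^n$ have a $\delta$-net in the Hausdorff metric whose size has logarithm $O(\delta^{-(n-1)/2})$. The constant depends only on $n$. By orthogonal projection, the same bound holds in lower dimensions.
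- *John's theorem* [8]. For every origin-symmetric convex body $Z$ in dimension $k$, there is a centered ellipsoid $E$ with $E\subseteq Z\subseteq\sqrt k\,E$.

**Lemma A.1.** *For $n\ge2$ there is $b_n$ with the following property. For every nonempty bounded convex $G\subseteq\mathbb R^n$ and every $\eta>0$, there is a family $\mathcal C$ of convex subsets of $G$ with $\log|\mathcal C|\le b_n(1+1/\eta)^{(n-1)/2}$ such that every convex $M\subseteq G$ has a $C\in\mathcal C$ with $M\subseteq C\subseteq M+\eta(G-G)$.*

*Proof.* The sets $\eta(G-G)$ increase with $\eta$, so we may assume $\eta\le1$. The case of a single point is trivial. Translate so that $0\in G$, and work in the span of $G$.

John's theorem gives an ellipsoid with $E\subseteq\overline{G-G}\subseteq\sqrt n\,E$. Hence $G\subseteq\sqrt n\,E$, and $tE\subseteq G-G$ for $0\le t<1$.

Use $E$ as the Euclidean unit ball, and take a Bronshtein $(\eta/4)$-net for the compact convex subsets of $\sqrt n\,E$. Let $\mathcal C$ consist of $\emptyset$ and the sets $C=(C_0+\frac\eta4E)\cap G$, where $C_0$ ranges over the net. If $M\neq\emptyset$ and $C_0$ is within $\eta/4$ of $\overline M$, then
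$$M\subseteq C\subseteq\overline M+\tfrac\eta2E\subseteq M+\tfrac{3\eta}4E\subseteq M+\eta(G-G).\qquad∎$$

The second lemma passes from finite to infinite runs without assuming that cells are closed.

**Lemma A.2.** *Let $S$ be convex and finite-dimensional, and let $\varepsilon>0$. If every finite prefix of $\nu\in Y(UY)^\omega$ has an $\varepsilon$-run, then $\nu$ has a $3\varepsilon$-run.*

*Proof.* Each relation $R_{y,u,y'}$ is bounded. So it has a finite subset that approximates each of its pairs to within $\varepsilon$ in both components.

In a finite $\varepsilon$-run, replace every pair $(x_{s-1},z_s)$ by such an approximation $(\tilde x_{s-1},\tilde z_s)$. Then $\|\tilde x_s-\tilde z_s\|\le3\varepsilon$ wherever both points are defined.

The finite sequences of approximating pairs along $\nu$ that satisfy this inequality form a finitely branching tree of unbounded depth. By König's lemma it has an infinite branch, which is the required run. ∎

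The last lemma concerns the rotations of Sec. 5.

**Lemma A.3.** *Let $n\ge2$, $\kappa=5\sqrt n$ and $0<r\le1/10$.*

*(a) If the probe of an orthogonal matrix $\Phi$ has angle $\varphi\le\pi/2$ to a unit vector $v$, then at most $\kappa^2\varphi/r$ rotations from $\mathcal O$ bring it within angle $r$ of $v$.*

*(b) There is $A\ge6\kappa^2$, depending only on $n$, and a sequence of $T$ rotations with $T+1\le Ar^{-(n-1)}$ such that, starting from $\Phi=I$, every unit vector is within angle $2r$ of one of the probes $p_1,\ldots,p_T$.*

*Proof.* (a) Put $h:=r/\kappa$ and suppose $\varphi>r$. The vector $c:=\Phi v$ has $c_1=\cos\varphi$, and $|c_i|\ge\sin\varphi/\sqrt n$ for some $i\ge2$. One of the two rotations in the plane of $e_1,e_i$ gives a new angle $\varphi'$ with
$$\cos\varphi'=\cos\varphi\cos h+|c_i|\sin h .$$
Using $\sin t\ge2t/\pi$ on $[0,\pi/2]$ and $h<\varphi/\kappa$, we obtain
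$$\cos\varphi'-\cos\varphi\ge\frac{4\varphi h}{\pi^2\sqrt n}-\frac{h^2}2\ge\frac{2\varphi h}\kappa-\frac{\varphi h}{2\kappa}\ge\frac{\varphi h}\kappa .$$
Thus $\varphi'<\varphi$, and so $\cos\varphi'-\cos\varphi\le\varphi(\varphi-\varphi')$. It follows that $\varphi-\varphi'\ge h/\kappa=r/\kappa^2$. Repeating this step reaches angle at most $r$ after at most $\lceil(\varphi-r)\kappa^2/r\rceil\le\kappa^2\varphi/r$ rotations.

(b) Take a maximal set $\mathcal N\ni e_1$ of unit vectors with pairwise angles greater than $r$. By comparing areas, $|\mathcal N|=O(r^{-(n-1)})$, with a constant depending only on $n$. The closed caps of radius $r$ around $\mathcal N$ cover the sphere, which is connected. So the graph joining points of $\mathcal N$ at angle at most $2r$ is connected.

Apply one arbitrary rotation, after which the probe is within $r$ of $e_1$. Then walk around a spanning tree of this graph, using (a) to bring the probe within $r$ of each successive vertex. Each move starts at angle at most $3r$ and so takes at most $3\kappa^2$ rotations. Hence $T\le1+6\kappa^2|\mathcal N|$.

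Every unit vector is within $r$ of a point of $\mathcal N$, and therefore within $2r$ of a probe. ∎
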